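# A Direct Convergence Proof for Nonlinear Conjugate Gradient Methods with Wolfe Type Line Search

Claude

*Autonomous unpublished manuscript*

Chen and Du proved global convergence for three nonlinear conjugate gradient methods with a Wolfe type line search. We give a direct proof for the first two methods, based on one inequality for the sine of the angle between the search direction and the negative gradient. It needs no argument by contradiction, no growth estimate for the directions, and no comparison with the harmonic series. We assume only that the objective is continuously differentiable and bounded below, with a Lipschitz gradient on the initial level set. The proof also bounds the infimum of the squared gradient norms, from any iteration onward, by a constant times the remaining decrease of the objective. For completeness we include the third method, for which the objective must also be convex.

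## 1. Introduction

This paper concerns the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method generates the points

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

The step size $\alpha_k$ comes from a line search, and the direction $d_k$ is the sum of $\beta_kd_{k-1}$ and a multiple of $g_k=g(x_k)$. The parameter of Fletcher and Reeves [1] is

$$\beta_k^{\mathrm{FR}}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{3}$$

Chen and Du [2] established $\liminf_{k\to\infty}\|g_k\|=0$ for three such methods, assuming a bounded level set, a Lipschitz gradient and, for the third method, convexity. We take their Theorem 6 as the main theorem, and we also prove their Theorems 11 and 16.

The direction in their Theorem 6 is that of Zhang, Zhou, and Li [3]. The proofs in [2, 3] follow the pattern of Zoutendijk [4] and Al-Baali [5]. One supposes that the gradients stay away from zero, shows that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly, and obtains a contradiction from the harmonic series. This is the simplest earlier proof that we know. The same pattern underlies the recent general theorem of Lucambio Pérez and Prudente [6, Theorem 4.3].

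We work instead with the angle $\theta_k$ between $d_k$ and $-g_k$. For the first two methods, the number $q_k=\|g_k\|^2/\|d_k\|$ satisfies

$$q_k\ge q_{k-1}\sin\theta_k. \tag{4}$$

The line search makes $q_k$ arbitrarily small. By (4), this forces every tail of $\sum\cos^2\theta_k$ to be at least $1$, and convergence follows at once.

The use of these angles is classical. For the Fletcher–Reeves method with exact line search, (4) is an equality and is equivalent to the angle relations of Powell [7]. Shanno [8] based a restart test on the Fletcher–Reeves angles. For the second method we borrow from Dai et al. [9] the idea of estimating two consecutive iterations together. Our contribution is the short route from (4) to the theorems of [2], with the explicit bound that it yields.

Section 2 contains the methods and the proofs, which rely on no cited result. Section 3 compares them with the earlier proofs.

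## 2. The Three Methods and Their Global Convergence

Throughout, $\|\cdot\|$ is the Euclidean norm and $0<\rho<\sigma<1$. The line search of [2] accepts any $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)\le f(x_k)-\rho\alpha_k^2\|d_k\|^2, \tag{5}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{6}$$

**Algorithm 1** ([2, Algorithm 1]).

*Step 0.* Choose $x_0\in R^n$, and put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

*Step 1.* Take the step (2) with a step size obeying (5) and (6). Increase $k$ by one, and stop if $g_k=0$.

*Step 2.* With $\beta_k=-\|g_k\|^2/(d_{k-1}^Tg_{k-1})$, put

$$d_k=\beta_kd_{k-1}-\left(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\right)g_k, \tag{7}$$

and return to Step 1.

Whatever the value of $\beta_k$, the inner product of (7) with $g_k$ gives

$$g_k^Td_k=-\|g_k\|^2, \tag{8}$$

which also holds for $k=0$. Hence Algorithm 1 produces descent directions, and its parameter equals $\beta_k^{\mathrm{FR}}$.

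**Assumption 1.** (A1) The function $f$ is bounded below on $L_0=\{x\in R^n\mid f(x)\le f(x_0)\}$.

(A2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in L_0$.

In [2], the set $L_0$ is bounded, hence compact, and $g$ is Lipschitz on a neighborhood of it. Those hypotheses imply Assumption 1.

A run that stops has found a stationary point, so for each method we consider only infinite runs. We write $f_k=f(x_k)$, $s_k=\alpha_kd_k$, $M=L+2\sigma$, and

$$q_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad \cos\theta_k=\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|},\qquad 0\le\theta_k\le\pi. \tag{9}$$

The next two lemmas are standard facts about the line search (compare [2, Lemmas 2 and 4]). The first serves only to show that the methods are well defined.

**Lemma 2.** *Under (A1), if $g_k^Td_k<0$, then some $\alpha_k>0$ satisfies (5) and (6).*

*Proof.* By (A1), $f$ is bounded below on all of $R^n$. So $\varphi(\alpha)=f(x_k+\alpha d_k)+\rho\alpha^2\|d_k\|^2$ has a minimizer $\alpha_k$ on $[0,\infty)$, which is positive because $\varphi'(0)<0$. The inequality $\varphi(\alpha_k)\le\varphi(0)$ is (5). The equation $\varphi'(\alpha_k)=0$ implies (6), since $\rho<\sigma$. □

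**Lemma 3.** *Let Assumption 1 hold, and suppose that $g_k^Td_k<0$, (5), and (6) hold for all $k$. Then $f_k$ decreases to a finite limit $f_*$, the steps $s_k$ tend to zero, and*

$$\|g_k\|^2\cos^2\theta_k\le M^2\|s_k\|^2\le\frac{M^2}{\rho}(f_k-f_{k+1}). \tag{10}$$

*Proof.* By (5), the values $f_k$ decrease and the iterates stay in $L_0$. By (A2) and (6),

$$0<-g_k^Td_k=(g_{k+1}-g_k)^Td_k-g_{k+1}^Td_k\le M\|s_k\|\,\|d_k\|. \tag{11}$$

This gives the first inequality in (10), and the second is (5). The limit $f_*$ is finite by (A1), so $s_k\to0$. □

The key lemma involves neither the objective nor the line search.

**Lemma 4.** *Let $g_k,d_k$ be nonzero vectors. Suppose that, for every $k\ge1$, the vector $d_k-\beta_kd_{k-1}$ is a multiple of $g_k$, where $|\beta_k|\le\beta_k^{\mathrm{FR}}$. If $\liminf_{k\to\infty}q_k=0$, then*

$$\sum_{k\ge N}\cos^2\theta_k\ge1\qquad\text{for every }N\ge0. \tag{12}$$

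*Proof.* The vectors $d_k$ and $\beta_kd_{k-1}$ have the same component orthogonal to $g_k$. Hence

$$\|d_k\|\sin\theta_k\le|\beta_k|\,\|d_{k-1}\|. \tag{13}$$

The right side is at most $\|g_k\|^2/q_{k-1}$, so $q_k\ge q_{k-1}\sin\theta_k$. Since $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$, we obtain, for $m\ge N\ge1$,

$$\frac{q_m^2}{q_{N-1}^2}\ge\prod_{k=N}^m\left(1-\cos^2\theta_k\right)\ge1-\sum_{k=N}^m\cos^2\theta_k. \tag{14}$$

Taking the lower limit as $m\to\infty$ proves (12) for $N\ge1$, and therefore also for $N=0$. □

**Theorem 5** (contains [2, Theorem 6]). *Under Assumption 1, every infinite run of Algorithm 1 satisfies*

$$\inf_{k\ge N}\|g_k\|^2\le\frac{(L+2\sigma)^2}{\rho}\,(f_N-f_*)\qquad\text{for every }N\ge0. \tag{15}$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (8) and Lemma 3, $q_k=\|g_k\|\cos\theta_k\to0$. So Lemma 4 applies, and (12) and (10) give

$$\inf_{k\ge N}\|g_k\|^2\le\sum_{k\ge N}\|g_k\|^2\cos^2\theta_k\le\frac{M^2}{\rho}(f_N-f_*). \tag{16}$$

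The right side tends to zero as $N\to\infty$. □

*Remark 6.* The proof applies unchanged to (7) with any parameter such that $|\beta_k|\le\beta_k^{\mathrm{FR}}$. This includes both hybrid choices in [2, Remark 7], once the factor $g_k$ missing from the middle term of formulas (20) and (21) there is restored.

The same argument handles the second method.

**Algorithm 7** ([2, Algorithm 8]). Keep Steps 0 and 1 of Algorithm 1.

*Step 2.* Put $d_k=-g_k+\beta_kd_{k-1}$, where $\beta_k=\|g_k\|^2/D_k$ and

$$D_k=\begin{cases}(g_k-g_{k-1})^Td_{k-1}, & \text{if } g_k^Td_{k-1}\ge\|g_{k-1}\|^2,\\[1ex] \|g_{k-1}\|^2, & \text{otherwise},\end{cases} \tag{17}$$

and return to Step 1.

The following lemma is quoted in [2] from [10]. We include a proof.

**Lemma 8.** *In Algorithm 7, $g_k^Td_k<0$ for all $k\ge0$, and $0<\beta_k\le\beta_k^{\mathrm{FR}}$ for all $k\ge1$.*

*Proof.* We have $g_0^Td_0<0$. Suppose that $g_{k-1}^Td_{k-1}<0$. In both cases of (17), we then have $D_k\ge\|g_{k-1}\|^2$ and $D_k>g_k^Td_{k-1}$. The first inequality gives the bounds on $\beta_k$. The second gives

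$$g_k^Td_k=-\|g_k\|^2\left(1-\frac{g_k^Td_{k-1}}{D_k}\right)<0, \tag{18}$$

which completes the induction. □

**Theorem 9** (contains [2, Theorem 11]). *Under Assumption 1, every infinite run of Algorithm 7 satisfies (15). In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By Lemma 8, we may use Lemma 3. Descent and (A2) give

$$g_k^Td_{k-1}\le(g_k-g_{k-1})^Td_{k-1}\le L\|s_{k-1}\|\,\|d_{k-1}\|. \tag{19}$$

Together with (11) and $0<\beta_k\le\beta_k^{\mathrm{FR}}$, this yields

$$1=\frac{-g_k^Td_k+\beta_kg_k^Td_{k-1}}{\|g_k\|^2}\le\frac{M\|s_k\|}{q_k}+\frac{L\|s_{k-1}\|}{q_{k-1}}. \tag{20}$$

Thus $\min\{q_k,q_{k-1}\}\le M\|s_k\|+L\|s_{k-1}\|\to0$. So Lemma 4 applies, and (16) follows as before. □

For the third method, convexity bounds each angle separately.

**Algorithm 10** ([2, Algorithm 12]). Fix $\mu>1/4$, and keep Steps 0 and 1 of Algorithm 1.

*Step 2.* Put $y_k=g_k-g_{k-1}$, define $d_k$ by (7) with

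$$\beta_k=\frac{g_k^Ty_k}{\|g_{k-1}\|^2}-\mu\frac{\|y_k\|^2\,g_k^Td_{k-1}}{\|g_{k-1}\|^4}, \tag{21}$$

and return to Step 1.

**Theorem 11** (contains [2, Theorem 16]). *Let Assumption 1 hold, and let $f$ be convex. Then every infinite run of Algorithm 10 satisfies $\sum_{k\ge0}\|g_k\|^2<\infty$. In particular, $\|g_k\|\to0$.*

*Proof.* Identity (8) holds, so Lemma 3 applies. By (5), convexity, and (8),

$$\rho\|s_k\|^2\le f_k-f_{k+1}\le-g_k^Ts_k=q_k\|s_k\|. \tag{22}$$

Hence $\|y_k\|\le L\|s_{k-1}\|\le(L/\rho)\,q_{k-1}$ for $k\ge1$. Put $K=L/\rho+\mu L^2/\rho^2$. Applying the Cauchy–Schwarz inequality in (21), we find

$$|\beta_k|\,\|d_{k-1}\|\le\|g_k\|\left(\frac{\|y_k\|}{q_{k-1}}+\mu\frac{\|y_k\|^2}{q_{k-1}^2}\right)\le K\|g_k\|. \tag{23}$$

Inequality (13) holds for (7) with any $\beta_k$, so $\|d_k\|\sin\theta_k\le K\|g_k\|$. By (8), $\|d_k\|\cos\theta_k=\|g_k\|$. Therefore $\tan\theta_k\le K$, which is also true for $\theta_0=0$. Now (10) gives

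$$\|g_k\|^2\le(1+K^2)\frac{M^2}{\rho}(f_k-f_{k+1}), \tag{24}$$

and summing over $k$ finishes the proof. □

*Remark 12.* The parameter in [2, Remark 17] is the positive part of (21). It also satisfies (23), so Theorem 11 holds for it as well.

## 3. Comparisons and Discussions

*Discussion 1.* Our proof of the main theorem shares (8) and the line search estimate (10) with the proof in [2]. From there, the earlier argument assumes a positive lower bound on the gradient norms, expands $\|d_k\|^2$, derives an additive recurrence, sums it to a linear bound, and compares with the harmonic series. These steps are replaced here by the projection inequality (13) and the product (14). The coefficient of $g_k$ in (7) is never used after (8), and the outcome is the explicit bound (15). In that bound, $f_*$ is the limit of the function values and need not be the minimum of $f$.

*Discussion 2.* The saving is larger for the second method. In [2], it requires a separate recurrence, an upper bound on the gradients, and a lemma on divergent series that is stated without proof ([2, Lemma 10]). None of these is needed here. Once descent is known, (20) reduces the second method to the same lemma as the first.

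*Discussion 3.* The second inequality in (14) is the Weierstrass product inequality. A product controlled by the total decrease of the objective also occurs in [6], where it is a step toward the linear growth bound. We claim no new idea for the third method: (22) and (23) are the estimates (37) and (43) of [2], written without second derivatives.
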